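Claude

*Autonomous unpublished manuscript*

Article

# A Short Proof of the Minimax Rate of the Nearest-Neighbor RXlearner Under Hölder Continuity

**Abstract:** Zhao and Zhou showed that the RXlearner with nearest-neighbor base learners estimates the conditional average treatment effect at the minimax rate when both response functions are Hölder continuous. We give a short proof that needs no auxiliary lemmas. The estimator is a difference of two weighted averages, and the triangle inequality places all the observations it uses in one ball around the query point. A single bias–variance decomposition and a symmetry argument then give the rate. The bound holds at every query point, has explicit constants, and covers all Hölder exponents in $(0,1]$ in every dimension $d\ge2$. We also prove the matching lower bound directly.

**Keywords:** conditional average treatment effect; Xlearner; nearest neighbors; minimax rate; Hölder continuity

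**MSC:** 62G08; 62C20

## 1. Introduction

The conditional average treatment effect (CATE) describes how the benefit of a treatment depends on the characteristics of its recipient. Since each unit reveals only one potential outcome, the CATE cannot be fitted by a direct regression. The Xlearner of Künzel et al. [1] therefore uses two stages: one regression imputes the missing outcomes, and another smooths the imputed effects. The RXlearner of Zhao and Zhou [2] keeps these stages and learns the weight that combines the fits from the two treatment groups.

With $k$-nearest-neighbor (KNN) base learners, the Xlearner is minimax optimal for Lipschitz response functions [1]. The main theorem of [2] (Theorem 2 there, with the lower bound in Theorem 1) extends this to Hölder response functions. Other estimators and rates arise when the CATE is smoother than the responses [3,4], a setting we do not consider.

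The upper bound in [2] is proved in three layers. First, a tail integral bounds the distance to the nearest neighbor. Second, the sample is divided into blocks, as in [5] (Chapter 6), to obtain a risk bound for ordinary KNN regression. Third, the imputation error is isolated and decomposed again, which calls for moment bounds on distances to neighbors of neighbors. Uniform order statistics are known to give a shorter treatment of KNN distances; see, for example, [6,7]. This shortens the first two layers but leaves the third.

Our proof removes both the third layer and the separate risk bound for ordinary KNN regression. Suppose that a ball of radius $R$ around the query contains enough points of each group. Then neither stage uses a point farther than $3R$ from the query. The two-stage estimator can therefore be treated as a one-stage local average, and the only distance to estimate is $R$.

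The tools are familiar. Controlling the variance of a local average by its largest weight goes back at least to Stone [8]. The $3R$ observation is a form of the 1-Lipschitz property of the KNN radius, which appears, for instance, in geometric inference [9]. Our estimate of $R$ is the order-statistic argument of [6,7], phrased with one extra sample point. The contribution is to apply these tools to both stages at once, which we have not seen done for this estimator.

The lower bound in [2] is deduced from the classical lower bound for regression [5,10]. To avoid resting on that result, we prove it directly. We use Assouad's random-sign method [11] with the Hellinger affinity (see [12], Chapter 2) and claim no novelty for this method.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. Appendix A contains the two proofs, which can be read independently.

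## 2. Methodology

### 2.1. Models and Assumptions

Let $K=[0,1]^d$ with the Euclidean norm, and fix $L,\sigma>0$ and $0<\alpha\le1$. We use the model of [2] (Definition 5).

**Definition 1.** *The class $\mathcal D^H_{mn}$ consists of the laws of $m+n$ units with the following properties.*

1. *The covariates $X_i$ are independent and uniform on $K$.*
2. *Exactly $n$ of the treatment indicators $W_i\in\{0,1\}$ equal one.*
3. *The potential outcomes are $Y_i(w)=\mu_w(X_i)+\varepsilon_{wi}$. The pairs $(\varepsilon_{0i},\varepsilon_{1i})$ are independent, centered and Gaussian, with marginal variances $\sigma^2$.*
4. *The covariates, the treatment vector and the errors are mutually independent.*
5. *For $w\in\{0,1\}$ and $x,z\in K$, we have $|\mu_w(x)-\mu_w(z)|\le L\|x-z\|^\alpha$.*

We observe $(X_i,W_i,Y_i(W_i))$. Conditioning on the treatment vector and relabeling gives a control sample of size $n_0=m$ and a treated sample of size $n_1=n$:

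$$
Y_i^w=\mu_w(X_i^w)+\varepsilon_i^w,\qquad 1\le i\le n_w,\quad w\in\{0,1\}.
$$

Each unit contributes only one error, so all the $X_i^w$ and $\varepsilon_i^w$ are independent. The CATE is $\tau=\mu_1-\mu_0$, and the expected mean squared error of an estimator $\hat\tau$ under $\mathcal P\in\mathcal D^H_{mn}$ is

$$
\operatorname{EMSE}(\mathcal P,\hat\tau)=\int_K\mathbb E\big[(\hat\tau(x)-\tau(x))^2\big]\,dx .
$$

### 2.2. RXlearner

Choose integers $1\le k_w\le n_w$. Let $N_w(x)$ index the $k_w$ covariates of group $w$ nearest to $x$, with ties resolved by index. The two stages are

$$
\hat\mu_0(z)=\frac1{k_0}\sum_{j\in N_0(z)}Y_j^0,
\qquad
\hat\tau_1(x)=\frac1{k_1}\sum_{i\in N_1(x)}\big(Y_i^1-\hat\mu_0(X_i^1)\big).
\tag{1}
$$

Exchanging the groups and reversing the sign defines $\hat\tau_0$. The RXlearner with weight function $g$ is $g\hat\tau_0+(1-g)\hat\tau_1$. The theorem of [2] takes $g\equiv0$, so its estimator is $\hat\tau^{mn}=\hat\tau_1$.

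## 3. Asymptotic Properties

### 3.1. Fundamental Definitions

For a group of size $s$, define a bandwidth and a number of neighbors by

$$
h_s=\Big(\frac{\sigma^2}{L^2s}\Big)^{\frac1{2\alpha+d}},
\qquad
\kappa_s=sh_s^d=(\sigma^2/L^2)^{\frac d{2\alpha+d}}\,s^{\frac{2\alpha}{2\alpha+d}}.
$$

These choices balance squared bias and variance at the value

$$
\rho_s=L^2h_s^{2\alpha}=\frac{\sigma^2}{\kappa_s}
=\sigma^{\frac{4\alpha}{2\alpha+d}}L^{\frac{2d}{2\alpha+d}}\,s^{-\frac{2\alpha}{2\alpha+d}}.
\tag{2}
$$

The tuning prescribed in [2] is $k_0=\lceil\kappa_m\rceil$ and $k_1=\lceil\kappa_n\rceil$. It defines an estimator exactly when $k_0\le m$ and $k_1\le n$, that is, when $m,n\ge\sigma^2/L^2$.

### 3.2. The Best Possible Convergence Rate

The first result contains Theorem 1 of [2].

**Theorem 1** (Minimax Lower Bound)**.** *If $m,n\ge\sigma^2/L^2$, then every estimator $\hat\tau$ satisfies*

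$$
\sup_{\mathcal P\in\mathcal D^H_{mn}}\operatorname{EMSE}(\mathcal P,\hat\tau)\ge\frac{\rho_m+\rho_n}{21(d+1)(d+2)}.
\tag{3}
$$

*In particular, if a family of estimators has worst-case EMSE at most $c(m^{-a_1}+n^{-a_2})$ for all $m,n$, where $c,a_1,a_2>0$, then $a_1,a_2\le2\alpha/(2\alpha+d)$.*

The proof is given in Appendix A.1.

### 3.3. The Convergence Rate with KNN Base Learners

The second result contains Theorem 2 of [2], which assumes $d>2$ and $1/2<\alpha<1$.

**Theorem 2.** *Let $d\ge2$, $0<\alpha\le1$ and $\mathcal P\in\mathcal D^H_{mn}$. For all $1\le k_0\le m$, $1\le k_1\le n$ and $x\in K$,*

$$
\mathbb E\big[(\hat\tau^{mn}(x)-\tau(x))^2\big]
\le\frac{\sigma^2}{k_0}+\frac{\sigma^2}{k_1}
+16d^\alpha L^2\Big(\frac{k_0}{m+1}+\frac{k_1}{n+1}\Big)^{2\alpha/d}.
\tag{4}
$$

*In particular, for $k_0=\lceil\kappa_m\rceil$ and $k_1=\lceil\kappa_n\rceil$,*

$$
\operatorname{EMSE}(\mathcal P,\hat\tau^{mn})
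\le C\,\sigma^{\frac{4\alpha}{2\alpha+d}}L^{\frac{2d}{2\alpha+d}}
\Big(m^{-\frac{2\alpha}{2\alpha+d}}+n^{-\frac{2\alpha}{2\alpha+d}}\Big),
\tag{5}
$$

*which is the minimax rate by Theorem 1. One may always take*

$$
C=1+16d^\alpha\Big(1+(L^2/\sigma^2)^{\frac d{2\alpha+d}}\Big),
$$

*and one may take $C=1+32d^\alpha$ whenever $\kappa_m,\kappa_n\ge1$.*

The proof is given in Appendix A.2.

**Remark 1.** *Without a condition such as $\kappa_m,\kappa_n\ge1$, the constant in (5) must depend on $L/\sigma$. Fix $m,n,L$, take $\mu_0=0$ and $\mu_1(x)=Lx_1$, and let $\sigma\to0$. Eventually $k_0=k_1=1$, and the integrated squared bias is then a fixed positive number, while $\rho_m+\rho_n\to0$.*

**Remark 2.** *By symmetry, (4) and (5) also hold for $\hat\tau_0$. The squared error of a convex combination is at most the sum of the two squared errors. Hence both bounds, multiplied by two, hold for every weight $g$ with values in $[0,1]$, even one learned from the same data.*

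## 4. Conclusions

Both stages of the KNN-based RXlearner operate inside one ball around the query point, so its minimax rate follows from a single bias–variance calculation. The upper bound uses only the first two moments of the errors. Gaussianity is needed only for the lower bound.

## Appendix A

### Appendix A.1

**Proof of Theorem 1.** Let $w$ be a group of size $s=\min(m,n)$, and put $h=1/\lceil1/h_s\rceil$. Since $h_s\le1$, we have $h_s/2\le h\le h_s$. Divide $K$ into cubes $Q$ of side $h$. Let $\delta(x)$ be the distance from $x$ to the union of their boundaries, and set $\varphi=Lh^{\alpha-1}\delta$. For each vector of signs $\theta=(\theta_Q)$, define $f_\theta=\theta_Q\varphi$ on $Q$.

The function $f_\theta$ is $Lh^{\alpha-1}$-Lipschitz on each cube and vanishes on the boundaries, so it has the same Lipschitz bound on $K$. Also $|f_\theta|\le Lh^\alpha/2$. Therefore

$$
|f_\theta(x)-f_\theta(z)|\le Lh^{\alpha-1}\min(\|x-z\|,h)\le L\|x-z\|^\alpha .
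$$

Fix the treatment vector. Let $\mathcal P_\theta\in\mathcal D^H_{mn}$ have $\mu_w=(2w-1)f_\theta$ and $\mu_{1-w}=0$, so that $\tau=f_\theta$.

Fix a cube $Q$ and a point $x\in Q$. Consider two sign vectors that differ only at $Q$, and let $p_+$ and $p_-$ be the corresponding densities of the data. The integral of the geometric mean of the $\mathcal N(u,\sigma^2)$ and $\mathcal N(-u,\sigma^2)$ densities is $e^{-u^2/(2\sigma^2)}$. Group $1-w$ has the same law in both cases. Independence and Jensen's inequality thus give

$$
\int\sqrt{p_+p_-}
=\Big(\int_K e^{-\mathbf 1_Q(z)\varphi(z)^2/(2\sigma^2)}\,dz\Big)^{s}
\ge\exp\Big(-\frac{sL^2h^{2\alpha+d}}{8\sigma^2}\Big)\ge e^{-1/8}.
$$

Multiply the inequality $2\varphi(x)\le|\hat\tau(x)-\varphi(x)|+|\hat\tau(x)+\varphi(x)|$ by $\sqrt{p_+p_-}$ and integrate. By the Cauchy–Schwarz inequality,

$$
2e^{-1/8}\varphi(x)\le
\sqrt{\mathbb E_+\big[(\hat\tau(x)-\varphi(x))^2\big]}
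+\sqrt{\mathbb E_-\big[(\hat\tau(x)+\varphi(x))^2\big]}.
$$

The average of the two mean squared errors at $x$ is therefore at least $e^{-1/4}\varphi(x)^2$. These pairs partition the sign vectors, so the same bound holds for the average over all $\theta$.

Now integrate over $x$. The set $\{\delta>t\}$ has volume $(1-2t/h)^d$ for $0\le t\le h/2$, so

$$
\max_\theta\operatorname{EMSE}(\mathcal P_\theta,\hat\tau)
\ge e^{-1/4}L^2h^{2\alpha-2}\int_0^{h/2}2t\Big(1-\frac{2t}h\Big)^d dt
=\frac{e^{-1/4}L^2h^{2\alpha}}{2(d+1)(d+2)}.
$$

Since $L^2h^{2\alpha}\ge\rho_s/4\ge(\rho_m+\rho_n)/8$ and $16e^{1/4}<21$, this proves (3).

For the last assertion, let $m\to\infty$ with $n$ fixed. Then $\rho_n\le21(d+1)(d+2)\,c\,n^{-a_2}$ for all $n\ge\sigma^2/L^2$, which forces $a_2\le2\alpha/(2\alpha+d)$. The bound on $a_1$ is symmetric. $\square$

### Appendix A.2

**Proof of Theorem 2.** Fix $x\in K$. Let $B$ be the smallest closed ball centered at $x$ that contains at least $k_0$ control covariates and at least $k_1$ treated covariates. Its radius $R$ is at most $\sqrt d$. By (1),

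$$
\hat\tau^{mn}(x)=\sum_i u_iY_i^1-\sum_j v_jY_j^0,
$$

where $u$ is the uniform probability vector on $N_1(x)$, and $v$ is the average over $i\in N_1(x)$ of the uniform probability vectors on $N_0(X_i^1)$. Both depend only on the covariates.

*Variance.* We have $u_i\le1/k_1$ and $v_j\le1/k_0$. Given the covariates, the variance of $\hat\tau^{mn}(x)$ is therefore

$$
\sigma^2\sum_iu_i^2+\sigma^2\sum_jv_j^2\le\frac{\sigma^2}{k_1}+\frac{\sigma^2}{k_0}.
\tag{A1}
$$

*Bias.* If $i\in N_1(x)$, then $X_i^1\in B$. Since $B$ contains $k_0$ controls, the $k_0$ controls nearest to $X_i^1$ lie within $2R$ of it, hence within $3R$ of $x$. Given the covariates, the absolute bias is therefore at most

$$
\sum_iu_i|\mu_1(X_i^1)-\mu_1(x)|+\sum_jv_j|\mu_0(X_j^0)-\mu_0(x)|
\le LR^\alpha+L(3R)^\alpha\le4LR^\alpha.
\tag{A2}
$$

*Radius.* Shrinking $K$ toward $x$ by the factor $R/\sqrt d$ gives a subset of $K\cap B$, so $\operatorname{vol}(K\cap B)\ge(R/\sqrt d)^d$. Draw one more point $Z$ uniformly from $K$, independently of the data. Ties in distance from $x$ have probability zero. If $\|Z-x\|<R$, then by the minimality of $B$, some group $w$ has fewer than $k_w$ covariates closer to $x$ than $Z$ is. For a given $w$, this event has probability $k_w/(n_w+1)$, because the rank of $\|Z-x\|$ among $n_w+1$ independent, identically distributed distances is uniform. Hence

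$$
\mathbb E\big[(R/\sqrt d)^d\big]\le\mathbb P(Z\in B)\le\frac{k_0}{m+1}+\frac{k_1}{n+1}.
\tag{A3}
$$

By (A1) and (A2), the mean squared error at $x$ is at most $\sigma^2/k_0+\sigma^2/k_1+16L^2\,\mathbb E[R^{2\alpha}]$. Since $2\alpha\le d$, Jensen's inequality gives $\mathbb E[R^{2\alpha}]\le(\mathbb E[R^d])^{2\alpha/d}$, and (A3) yields (4).

*Tuning.* Put $\lambda=1+1/\min(\kappa_m,\kappa_n)$. For $s\in\{m,n\}$ we have $\kappa_s\le\lceil\kappa_s\rceil\le\lambda sh_s^d$. By (2) and $2\alpha/d\le1$, the right side of (4) is at most

$$
\rho_m+\rho_n+16d^\alpha L^2\big(\lambda h_m^d+\lambda h_n^d\big)^{2\alpha/d}
\le(1+16d^\alpha\lambda)(\rho_m+\rho_n).
$$

Finally, $\lambda\le1+(L^2/\sigma^2)^{d/(2\alpha+d)}$ always, and $\lambda\le2$ when $\kappa_m,\kappa_n\ge1$. Integrating over $x$ proves (5) with the stated constants. $\square$
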